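\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\adv}{\mathsf{ADV}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Online Convex Optimization with Switching Cost and Untrusted Advice:\\ The Exact Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
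We study online convex optimization with \emph{quadratic} and \emph{linear} switching cost when the hitting costs are $\mu$-strongly convex and $K$ untrusted advisors suggest an action in every round. For the quadratic switching cost on a convex set of diameter $D$, an online algorithm can stay within an additive $B_i$ of the total cost of each advisor $i$, on every input, if and only if $\sum_i \exp(-4\mu B_i/D^2)\le 1$. For the linear switching cost on any convex set, bounded or not, the exact condition is $\sum_i \exp(-\mu B_i)\le 1$. Neither condition involves the horizon, the dimension or the size of the hitting costs.
We then determine the trade-off between consistency and robustness for the quadratic switching cost. For $L$-smooth hitting costs, $\mu\le L\le\infty$, we find the optimal competitive ratio $r$ in closed form; it is at most $1+\sqrt{L/\mu}$. If no additive terms are allowed, a robust algorithm cannot have consistency below $r$, so advice does not help. If additive constants are allowed, consistency $1$ and robustness $r$ are attained together. If robustness $(1+\eps)r$ must hold with no additive term, the optimal excess over the cost of the advice is $\Theta(\log(1/\eps))$.
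\end{abstract}

\section{Introduction}\label{sec:intro}

Online convex optimization with switching cost (OCO-S), also called smoothed online convex optimization, models sequential decisions that are expensive to change \cite{lin13,chen18}. In round $t$ a convex \emph{hitting cost} $f_t$ is revealed, and an online algorithm $\cA$ then picks an action $x_t\in\cX\subseteq\R^d$. After $T$ rounds it has paid
\begin{equation}\label{eq:cost}
C_\cA=\sum_{t=1}^T \big(f_t(x_t)+c(x_t-x_{t-1})\big).
\end{equation}
The \emph{switching cost} is usually quadratic, $c(z)=\frac12\norm z^2$, or linear, $c(z)=\norm z$. The competitive ratio of $\cA$ is the worst-case ratio of $C_\cA$ to the offline optimal cost $C_\opt$.

For $\mu$-strongly convex hitting costs and quadratic switching cost, regularized online balanced descent (R-OBD) has the optimal competitive ratio $\frac12(1+\sqrt{1+4/\mu})$ \cite{goel19}. The exact ratio under the weaker condition of quadratic growth was found in \cite{he26}. For the linear switching cost, ratio $d+1$ is achievable for all convex hitting costs on $\R^d$ \cite{sellke20}. If they are also $\mu$-strongly convex and $L$-smooth, the best dimension-free ratio is $\Theta((L/\mu)^{1/3})$ \cite{argue20,he26}.

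A learned policy may do much better than these ratios on typical inputs, and much worse on others. This motivates algorithms with \emph{untrusted advice} \cite{lykouris21}. Before choosing $x_t$, the algorithm sees a suggested action $y_t$. Let $C_\adv$ be the cost \eqref{eq:cost} of following every suggestion. We call $\cA$
\begin{equation}\label{eq:defs}
(a,B)\text{-\emph{consistent} if } C_\cA\le a\,C_\adv+B,\qquad
(a,B)\text{-\emph{robust} if } C_\cA\le a\,C_\opt+B,
\end{equation}
where the inequalities must hold for all horizons, hitting costs and advice. A guarantee is \emph{strict} if $B=0$. More generally, there may be $K$ advisors with costs $C^1,\dots,C^K$. We say that $\cA$ \emph{achieves the regret vector} $(B_1,\dots,B_K)$ if, on every input,
\begin{equation}\label{eq:regret}
C_\cA\le C^i+B_i\qquad\text{for all } i=1,\dots,K.
\end{equation}
Guarantees of the form \eqref{eq:regret} cover several tasks.
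\begin{itemize}
\item \emph{Safeguarding a learned policy.} One advisor is the learned policy and the other is a competitive algorithm. Then \eqref{eq:regret} gives consistency and robustness together.
\item \emph{Choosing among forecasters.} Each advisor plans with its own forecast of the future hitting costs, and the goal is to match the best of them in hindsight.
\item \emph{Stochastic and adversarial inputs.} Some advisors are optimal online policies for candidate input distributions, and one protects against inputs that follow none of them.
\end{itemize}

For the linear switching cost, the method of Blum and Burch \cite{blum00} pays $(1+\eps)\min_i C^i$ plus a term of order $\operatorname{diam}(\cX)\log K/\eps$. Strict trade-offs are given in \cite{christianson22,christianson23,rutten23}, and their robustness bounds grow as the consistency approaches $1$.

Less is known for the quadratic switching cost. Rutten, Christianson, Mukherjee and Wierman \cite[Appendix A]{rutten23} proved a lower bound on the strict trade-off for $\mu$-strongly convex and $L$-smooth hitting costs. They observed that for $L=\infty$ their consistency bound is met by R-OBD, which ignores the advice. Learned policies are combined with competitive ones in \cite{li22,li23}. In particular, the algorithm of \cite{li23} stays within a factor $1+\eps$ of a given algorithm, but its bound on the excess over the advice can grow with $T$.

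This leaves the trade-off undetermined in two respects. First, to our knowledge no algorithm matches the lower bound of \cite{rutten23} when $L$ is finite. Second, the instance behind that bound has bounded total cost. It therefore does not tell us whether robustness costs a constant \emph{factor} of the advice or only an additive constant. We answer both questions. The main step is an exact description of the achievable regret vectors.

The obstacle to a constant regret is that the usual ways of combining advisors generate switching cost. Jumping between advisors costs a full move each time. Playing a weighted average costs a move whenever the weights change, and the weights can change quickly because the hitting costs are unbounded.

Our approach starts from the gradient of the \emph{total} cost \eqref{eq:cost} with respect to $x_t$. Only one of its terms is unknown in round $t$, namely the gradient of the next switching cost. That term lies in a fixed bounded set, however steep the hitting costs are. The algorithm can therefore forecast its own next move and respond optimally to the forecast. Strong convexity turns the forecast error into a square-loss regret, and for the square loss constant regret is possible. This last fact is due to Vovk \cite{vovk90}, and we use it in its defensive forecasting form \cite{chernov10}.

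\medskip\noindent\textbf{Notation.} $\norm\cdot$ is the Euclidean norm, $\Pi_\cZ$ is the Euclidean projection onto $\cZ$, and $\partial f$ is the subdifferential of $f$. For $m>0$, let $\rho_m\in(0,1)$ be the solution of $(1-\rho_m)^2=m\rho_m$, and let $\rho_\infty=0$. Throughout,
\begin{equation}\label{eq:r}
\rho=\rho_\mu,\qquad \lambda=\rho_L,\qquad r=\frac{1-\rho\lambda}{1-\rho}.
\end{equation}
For finite $L$ this gives $r=1+\sqrt{\rho\lambda L/\mu}<1+\sqrt{L/\mu}$. For $L=\infty$ it gives $r=\frac12(1+\sqrt{1+4/\mu})$.

\section{Contributions}

All our algorithms are deterministic, and all our lower bounds hold for randomized algorithms.

\subsection{Quadratic Switching Cost}
Let $\cX$ have diameter $D$, and let the hitting costs be $\mu$-strongly convex and $L$-smooth, where $L=\infty$ is allowed.
\begin{enumerate}
\item A regret vector is achievable if and only if $\sum_i\exp(-4\mu B_i/D^2)\le1$ (Theorem \ref{thm:kraft}). In particular, the minimax regret against the best of $K$ advisors is exactly $\frac{D^2}{4\mu}\ln K$, for every $K$ and every such $\cX$.
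\item The optimal competitive ratio is exactly $r$, with or without an additive constant (Theorem \ref{thm:ratio}).
\item The trade-off between consistency and robustness has three regimes (Theorem \ref{thm:tradeoff}). If both guarantees are strict, the only optimal pair of finite ratios is $(r,r)$. If neither is strict, the only optimal pair is $(1,r)$. If only robustness is strict, with ratio $(1+\eps)r$, then consistency $1$ is attainable and the optimal additive term is $\Theta(\log(1/\eps))$ as $\eps\to0$.
\end{enumerate}

\subsection{Linear Switching Cost}
Let $\cX$ be any closed convex set with more than one point, and let the hitting costs be $\mu$-strongly convex.
\begin{enumerate}
\item A regret vector is achievable if and only if $\sum_i\exp(-\mu B_i)\le1$ (Theorem \ref{thm:linear}).
\item Any competitive algorithm can be made $(1,O(\mu^{-1}\log(2/\eps)))$-consistent at the price of a factor $1+\eps$ in its strict competitive ratio (Corollary \ref{cor:linear}).
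\end{enumerate}

\subsection{Comparison with Prior Work}

Table \ref{tab:compare} lists the closest earlier bounds known to us. Without a switching cost, constant regret for the square loss is classical \cite{vovk90}, as is the optimality of the coefficient of $\ln K$ \cite{haussler98}. Achievable regret vectors for the absolute loss are studied in \cite{koolen13}. With a switching cost, algorithms that change advisor rarely give regret $O(\sqrt{T\log K})$ for bounded costs \cite{geulen10}. For strongly convex and smooth losses with affine memory, Simchowitz \cite{simchowitz20} obtains regret logarithmic in $T$ against linearly parametrized policies. Our regret bounds need no smoothness, hold against arbitrary advisors, and do not depend on $T$.

The ratio $r$ equals that of R-OBD when $L=\infty$ and is strictly smaller for every finite $L$. If $\mu\to0$ with $L/\mu$ fixed, the bound of \cite{goel19} diverges while $r$ stays bounded. The case $L=\mu$ is a linear-quadratic problem, for which optimal competitive controllers are studied in \cite{goel23,sabag22}.

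Bhuyan, Mukherjee and Wierman \cite{bhuyan24} combine near-optimal stochastic performance with a competitive guarantee, for quadratic hitting costs whose minimizers form a martingale. Remark \ref{rem:stochastic} gives such a guarantee for all strongly convex hitting costs and arbitrary input distributions. In exchange, it needs a bounded action set and a list of candidate distributions. A different pair of guarantees, competitive ratio and dynamic regret, is combined in \cite{zhang26}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{1.6cm}|p{4.3cm}|p{5cm}|p{3.2cm}|}
\hline
switching cost & quantity & earlier bound & this paper\\ \hline
quadratic & regret to the best of $K$ advisors & $O(\sqrt{T\log K})$ for bounded costs \cite{geulen10} & exactly $\frac{D^2}{4\mu}\ln K$\\ \hline
quadratic & competitive ratio, $L<\infty$ & at most $\frac12(1+\sqrt{1+4/\mu})$ \cite{goel19} & exactly $r$\\ \hline
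quadratic & strict consistency of a strictly robust algorithm & lower bound, matched for $L=\infty$ \cite{rutten23} & exactly $r$, for all $L$\\ \hline
quadratic & excess over the advice, at a strict factor $1+\eps$ in robustness & can grow with $T$ \cite{li23} & $\Theta(\log(1/\eps))$\\ \hline
linear & regret to the best of $K$ advisors & $\eps\min_iC^i+O(\operatorname{diam}(\cX)\log K/\eps)$ \cite{blum00} & exactly $\frac1\mu\ln K$\\ \hline
\end{tabular}
\caption{Bounds for $\mu$-strongly convex hitting costs. The results of \cite{geulen10,li23,blum00} also apply without strong convexity.}
\label{tab:compare}
\end{table}

\section{Problem Setting}

The action set $\cX\subseteq\R^d$ is closed and convex and has more than one point. The algorithm, the advisors and $\opt$ all start at a given $x_0\in\cX$. In round $t$ the algorithm observes $f_t$ and the suggestions $y_t^1,\dots,y_t^K\in\cX$, and then chooses $x_t\in\cX$. It does not know $T$. With $y_0^i=x_0$, the costs up to round $t$ are
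\[
C_t=\sum_{s\le t}\big(f_s(x_s)+c(x_s-x_{s-1})\big),\qquad
C_t^i=\sum_{s\le t}\big(f_s(y_s^i)+c(y_s^i-y_{s-1}^i)\big).
\]
For a randomized algorithm, the input is fixed in advance and $C_\cA$ denotes the expected cost.

\begin{assumption}\label{ass:f}
Each $f_t:\R^d\to[0,\infty)$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L\le\infty$. That is, $f_t-\frac\mu2\norm\cdot^2$ is convex and, if $L<\infty$, the gradient of $f_t$ is $L$-Lipschitz. For $L=\infty$, $f_t$ need not be differentiable.
\end{assumption}

\begin{assumption}\label{ass:X}
If the switching cost is quadratic, then $\cX$ is bounded.
\end{assumption}

Both assumptions are in force throughout. The second is needed for a finite regret against two advisors, since the lower bound of Theorem \ref{thm:kraft} grows with the diameter. To treat the two switching costs together, we define a \emph{forecast set} $\cZ$ and a flag $q$:
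\[
\text{quadratic: } \cZ=\cX,\ q=1;\qquad\quad \text{linear: } \cZ=\{\xi:\norm\xi\le1\},\ q=0.
\]
In both cases we put
\begin{equation}\label{eq:eta}
D=\operatorname{diam}(\cZ),\qquad \eta=4\mu/D^2 .
\end{equation}
For the linear switching cost, $D=2$ and $\eta=\mu$.

\section{Algorithm}

Fix weights $\pi_i>0$ with $\sum_i\pi_i\le1$. For $t\ge1$, a candidate action $x\in\cX$ and a point $\xi\in\cZ$, define
\begin{align}
E_t^i(x,\xi)&=C_{t-1}+f_t(x)+c(x-x_{t-1})-C_t^i+\ip{\xi-qx}{y_t^i-x},\label{eq:E}\\
\Psi_t(x,\xi)&=\sum_{i=1}^K\pi_i\exp\big(\eta E_t^i(x,\xi)\big).\label{eq:Psi}
\end{align}
The first four terms of \eqref{eq:E} form the regret to advisor $i$ if $x$ is played. The vector $\xi-qx$ ranges over the possible gradients of the next switching cost. Thus the last term accounts for starting the next round at $x$ instead of $y_t^i$. The \emph{defensive aggregation} (DA) algorithm guards against the worst $\xi$.

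\begin{algorithm}[ht]
\caption{Defensive Aggregation (DA) for OCO-S}\label{alg:da}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\cX$, $\mu$, and weights $\pi_1,\dots,\pi_K$.
\FOR{$t=1,2,\dots$}
\STATE Observe $f_t$ and $y_t^1,\dots,y_t^K$, and compute $C_t^1,\dots,C_t^K$.
\STATE Play $x_t\in\argmin_{x\in\cX}\max_{\xi\in\cZ}\Psi_t(x,\xi)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Each $E_t^i(\cdot,\xi)$ is strongly convex, because its last term is $q\norm x^2$ plus an affine function of $x$. Hence $\Psi_t(\cdot,\xi)$ is convex, and $\max_\xi\Psi_t(\cdot,\xi)$ is convex, continuous and coercive. The minimum in Algorithm \ref{alg:da} is therefore attained. Remark \ref{rem:compute} explains how to run the algorithm without solving the inner maximization.
\end{remark}

\section{Quadratic Switching Cost}

\subsection{Regret Against the Advisors}

\subsubsection{Upper Bounding the Cost of DA}

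The four lemmas of this subsection hold for both switching costs. Set $E_0^i\equiv0$, and define $\Psi_0$ by \eqref{eq:Psi}. Then for every $t\ge0$,
\begin{equation}\label{eq:Eplayed}
E_t^i(x_t,\xi)=C_t-C_t^i+\ip{\xi-qx_t}{y_t^i-x_t}.
\end{equation}
We will show that the potential $\Phi_t=\max_{\xi\in\cZ}\Psi_t(x_t,\xi)$ never increases. Fix a round $t\ge1$ and arbitrary past actions. For a forecast $\theta\in\cZ$, let
\begin{equation}\label{eq:response}
x(\theta)=\argmin_{x\in\cX}\Big\{f_t(x)+c(x-x_{t-1})+\tfrac q2\norm x^2-\ip\theta x\Big\}.
\end{equation}
For the quadratic switching cost, this is the best action for an algorithm that expects to play $\theta$ in the next round.

\begin{lemma}\label{lem:response}
Let $\theta\in\cZ$ and $u^i=y_t^i-x(\theta)$. There is a point $\zeta\in\cZ$ such that, for all $i$ and all $\xi\in\cZ$,
\[
E_t^i(x(\theta),\xi)\le E_{t-1}^i(x_{t-1},\zeta)+\ip{\xi-\theta}{u^i}-\tfrac\mu2\norm{u^i}^2 .
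\]
\end{lemma}
\begin{proof}
Write $x=x(\theta)$. By optimality in \eqref{eq:response}, there are $g\in\partial f_t(x)$ and $p\in\partial c(x-x_{t-1})$ with $\ip{g+p+qx-\theta}{y-x}\ge0$ for all $y\in\cX$. Taking $y=y_t^i$ and using strong convexity,
\[
f_t(x)-f_t(y_t^i)\le-\ip g{u^i}-\tfrac\mu2\norm{u^i}^2\le\ip{p+qx-\theta}{u^i}-\tfrac\mu2\norm{u^i}^2 .
\]
Since $c$ is convex,
\[
c(x-x_{t-1})-c(y_t^i-y_{t-1}^i)\le-\ip p{u^i}+\ip p{y_{t-1}^i-x_{t-1}} .
\]
Substituting both bounds in \eqref{eq:E} gives
\[
E_t^i(x,\xi)\le C_{t-1}-C_{t-1}^i+\ip p{y_{t-1}^i-x_{t-1}}+\ip{\xi-\theta}{u^i}-\tfrac\mu2\norm{u^i}^2 .
\]
Let $\zeta=p+qx_{t-1}$. By \eqref{eq:Eplayed}, the first three terms on the right sum to $E_{t-1}^i(x_{t-1},\zeta)$. For the quadratic cost, $p=x-x_{t-1}$, so $\zeta=x\in\cZ$. For the linear cost, $\zeta=p$ and $\norm p\le1$, so again $\zeta\in\cZ$.
\end{proof}

The next lemma bounds the exponential of the last two terms by an affine function of $\xi$. It uses Hoeffding's lemma \cite{hoeffding63}: if $S$ has mean zero and takes values in an interval of length $\ell$, then $\E e^S\le e^{\ell^2/8}$.

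\begin{lemma}\label{lem:chord}
For $\theta\in\cZ$ and $u\neq0$, let $\ell=\eta D\norm u$, $b=\eta\max_{\xi\in\cZ}\ip{\xi-\theta}u$, and
\[
h(\theta,u)=e^{\,b-\ell^2/8}\,(1-e^{-\ell})\,\frac{u}{D\norm u}.
\]
Let $h(\theta,0)=0$. Then $\norm{h(\theta,u)}\le8/D$, and for all $\xi\in\cZ$,
\[
\exp\Big(\eta\ip{\xi-\theta}u-\tfrac{\eta\mu}2\norm u^2\Big)\le1+\ip{h(\theta,u)}{\xi-\theta}.
\]
\end{lemma}
\begin{proof}
The case $u=0$ is immediate, so let $u\ne0$. Since $\cZ$ has diameter $D$, the number $s=\eta\ip{\xi-\theta}u$ lies in $[b-\ell,b]$. Taking $\xi=\theta$ shows that this interval contains $0$.

On this interval, $e^s$ lies below its chord. The chord has slope $e^b(1-e^{-\ell})/\ell$. Its value at $0$ is $\E e^S$ for the mean-zero variable $S$ supported on $\{b-\ell,b\}$, and so is at most $e^{\ell^2/8}$. Hence
\[
e^{s-\ell^2/8}\le1+e^{\,b-\ell^2/8}(1-e^{-\ell})\,s/\ell .
\]
By \eqref{eq:eta}, $\ell^2/8=\frac{\eta\mu}2\norm u^2$, and also $s/\ell=\ip{\xi-\theta}u/(D\norm u)$. This proves the inequality. The norm bound follows from $b-\ell^2/8\le\ell-\ell^2/8\le2$ and $e^2<8$.
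\end{proof}

It remains to cancel the linear term for all $\xi$ at once. We do so by averaging over the iterates of projected gradient ascent \cite{zinkevich03}. Replacing a fixed point by a distribution over forecasts is a known device \cite{foster21,zhang25}. Here convexity lets us play the average response, so the algorithm stays deterministic.

\begin{lemma}\label{lem:step}
For every integer $N\ge1$ there is an $\bar x\in\cX$ with $\max_{\xi\in\cZ}\Psi_t(\bar x,\xi)\le(1+8/\sqrt N)\,\Phi_{t-1}$.
\end{lemma}
\begin{proof}
For $\theta\in\cZ$, take $\zeta$ and $u^i$ from Lemma \ref{lem:response}, and define
\[
w_i=\pi_i\exp\big(\eta E_{t-1}^i(x_{t-1},\zeta)\big),\qquad W=\sum_iw_i,\qquad F(\theta)=\sum_i\frac{w_i}W\,h(\theta,u^i).
\]
Then $W\le\Phi_{t-1}$ and $\norm{F(\theta)}\le8/D$. Lemmas \ref{lem:response} and \ref{lem:chord} give
$0<\Psi_t(x(\theta),\xi)\le W(1+\ip{F(\theta)}{\xi-\theta})$. In particular the last factor is positive, so
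\begin{equation}\label{eq:affine}
\Psi_t(x(\theta),\xi)\le\Phi_{t-1}\big(1+\ip{F(\theta)}{\xi-\theta}\big)\qquad\text{for all }\theta,\xi\in\cZ .
\end{equation}
Start from any $\theta_1\in\cZ$ and iterate
\begin{equation}\label{eq:inner}
\theta_{n+1}=\Pi_\cZ\big(\theta_n+sF(\theta_n)\big),\qquad s=\frac{D^2}{8\sqrt N}.
\end{equation}
Projection does not increase the distance to $\xi\in\cZ$, so
\[
\norm{\theta_{n+1}-\xi}^2\le\norm{\theta_n-\xi}^2-2s\ip{F(\theta_n)}{\xi-\theta_n}+64s^2/D^2 .
\]
Summing over $n\le N$ yields
\[
\sum_{n=1}^N\ip{F(\theta_n)}{\xi-\theta_n}\le\frac{D^2}{2s}+\frac{32sN}{D^2}=8\sqrt N .
\]
Let $\bar x=\frac1N\sum_{n\le N}x(\theta_n)$, which does not depend on $\xi$. Averaging \eqref{eq:affine} over $\theta_1,\dots,\theta_N$ and using the convexity of $\Psi_t(\cdot,\xi)$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:upper}
DA satisfies $C_T\le C_T^i+\frac1\eta\ln\frac1{\pi_i}$ for all $i$ and $T$.
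\end{lemma}
\begin{proof}
DA minimizes $\max_\xi\Psi_t(\cdot,\xi)$. Letting $N\to\infty$ in Lemma \ref{lem:step} therefore gives $\Phi_t\le\Phi_{t-1}$, and so $\Phi_T\le\Phi_0=\sum_i\pi_i\le1$. The point $qx_T$ belongs to $\cZ$. By \eqref{eq:Eplayed},
\[
\pi_i\exp\big(\eta(C_T-C_T^i)\big)\le\Psi_T(x_T,qx_T)\le1 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:compute}
The proof of Lemma \ref{lem:step} is constructive. Suppose that in round $t$ we play $\bar x$, computed with $N=\lceil(16t^2/(\eta\eps))^2\rceil$ steps of \eqref{eq:inner}. Then $\ln\Phi_T\le\sum_t\eta\eps/(2t^2)\le\eta\eps$, so every regret bound grows by at most $\eps$. Each step solves the convex program \eqref{eq:response} for its minimizer and the multiplier $p$, maximizes $K$ linear functions over $\cZ$, and projects once.
\end{remark}

\subsubsection{Lower Bounding the Regret of Any Algorithm}

\begin{lemma}\label{lem:lowerquad}
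For the quadratic switching cost, every achievable regret vector satisfies $\sum_ie^{-\eta B_i}\le1$. This holds even if all hitting costs have the form $\frac\mu2\norm{x-v_t}^2$ with $v_t\in\R^d$.
\end{lemma}

The proof is in Appendix \ref{app:kraft}. The advisors jump at random between the two ends of a diameter of $\cX$, each with its own small offset. The hitting costs are chosen to cancel every term of the gradient that the algorithm knows. What remains is to estimate the bias of the jumps, and the total squared error of any estimate is bounded below by an entropy.

\subsubsection{The Achievable Regret Vectors}

\begin{theorem}\label{thm:kraft}
For the quadratic switching cost on a set of diameter $D$, the regret vector $(B_1,\dots,B_K)$ is achievable if and only if
\[
\sum_{i=1}^K\exp\Big(-\frac{4\mu B_i}{D^2}\Big)\le1 .
\]
\end{theorem}
\begin{proof}
Sufficiency is Lemma \ref{lem:upper} with $\pi_i=e^{-\eta B_i}$. Necessity is Lemma \ref{lem:lowerquad}.
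\end{proof}

\noindent\textbf{Discussion.} The upper bound does not use smoothness, and the lower bound uses only $\mu$-smooth functions. The achievable set is therefore the same for every $L$. It depends on $\cX$ only through the diameter.

\subsection{Competitive Ratio}

To say what optimal robustness means, we need the optimal competitive ratio under Assumption \ref{ass:f}.

\subsubsection{Upper Bound on the Competitive Ratio}

With $\rho,\lambda,r$ as in \eqref{eq:r}, let $\beta=1-\rho\lambda=r(1-\rho)$ and $\alpha=\beta/\rho$. Define
\[
G_t(x,y)=f_t(x)+\tfrac12\norm{x-x_{t-1}}^2+\tfrac\alpha2\norm{x-y}^2-rf_t(y)-\tfrac\beta2\norm{y-x_{t-1}}^2 .
\]
The \emph{saddle-point algorithm} $\cA_s$ uses no advice and plays $x_t\in\argmin_{x\in\cX}\max_{y\in\cX}G_t(x,y)$. Its analysis uses the squared-distance potential of \cite{goel19}.

\begin{lemma}\label{lem:saddle}
$C_{\cA_s}\le r\,C_\opt$ on every input.
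\end{lemma}
\begin{proof}
We first show that $\min_x\max_yG_t(x,y)\le0$. The function $G_t$ is continuous and is convex in $x$. It is concave in $y$, because $\alpha-\beta=r(1-\rho)^2/\rho=r\mu$. For such a function on a product of compact convex sets, $\min\max=\max\min$ \cite{sion58}. So it suffices to find, for each $y\in\cX$, an $x\in\cX$ with $G_t(x,y)\le0$. Take $x=x_{t-1}+\beta(y-x_{t-1})$.

If $L=\infty$, then $\beta=1$ and $x=y$, so $G_t(x,y)=(1-r)f_t(y)\le0$. Now let $L<\infty$. A nonnegative $L$-smooth function satisfies $\norm{\nabla f_t}^2\le2Lf_t$. With the AM--GM inequality, this gives
\[
f_t(x)\le f_t(y)+\sqrt{2Lf_t(y)}\,\norm{x-y}+\tfrac L2\norm{x-y}^2\le rf_t(y)+\frac{Lr}{2(r-1)}\norm{x-y}^2 .
\]
Since $L=(1-\lambda)^2/\lambda$ and $\frac r{r-1}=\frac\beta{\rho(1-\lambda)}$, we have
\[
\alpha+\frac{Lr}{r-1}=\frac\beta\rho\Big(1+\frac{1-\lambda}\lambda\Big)=\frac{\beta}{\rho\lambda}=\frac\beta{1-\beta}.
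\]
As $\norm{x-y}=(1-\beta)\norm{y-x_{t-1}}$, it follows that
\[
G_t(x,y)\le\tfrac12\norm{y-x_{t-1}}^2\big(\beta^2+\beta(1-\beta)-\beta\big)=0 .
\]

Now let $(z_t)$ be the actions of $\opt$. By convexity of the squared norm,
\[
\beta\norm{z_t-x_{t-1}}^2\le\frac\beta{1-\rho}\norm{z_t-z_{t-1}}^2+\frac\beta\rho\norm{z_{t-1}-x_{t-1}}^2
=r\norm{z_t-z_{t-1}}^2+\alpha\norm{z_{t-1}-x_{t-1}}^2 .
\]
Combining this with $G_t(x_t,z_t)\le0$ gives
\[
f_t(x_t)+\tfrac12\norm{x_t-x_{t-1}}^2+\tfrac\alpha2\norm{x_t-z_t}^2-\tfrac\alpha2\norm{x_{t-1}-z_{t-1}}^2
\le r\big(f_t(z_t)+\tfrac12\norm{z_t-z_{t-1}}^2\big).
\]
Summing over $t$ and using $z_0=x_0$ proves the lemma.
\end{proof}

\subsubsection{Lower Bound on the Competitive Ratio}

The remaining lower bounds for the quadratic cost are built from one block of hitting costs. It extends the instance of \cite{goel19,rutten23} by repeating the final steep function.

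\begin{lemma}\label{lem:block}
Let $\gamma=1-\lambda$. For every $\delta\in(0,1)$ there are an integer $n$ and a finite $M\in[\mu,L]$ with the following properties. For $v,v'\in\cX$, let the block $\Gamma(v,v')$ consist of $n$ rounds with hitting cost $\frac\mu2\norm{x-v}^2$, followed by $n$ rounds with hitting cost $\frac M2\norm{x-v'}^2$.
\begin{enumerate}
\item[(a)] Some path in $\cX$ that starts from $v$ and ends at $v'$ pays at most $(1+\delta)\frac\gamma{2r}\norm{v-v'}^2$ on the block.
\item[(b)] Any path that is at $z$ after the first half of the block pays at least $(1-\delta)\frac\gamma2\norm{z-v'}^2$ in the second half.
\end{enumerate}
\end{lemma}

The proof is a direct computation and is given in Appendix \ref{app:block}.

\begin{theorem}\label{thm:ratio}
For the quadratic switching cost, $\cA_s$ is $(r,0)$-robust. No online algorithm is $(a,B)$-robust with $a<r$ and $B<\infty$.
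\end{theorem}
\begin{proof}
The first claim is Lemma \ref{lem:saddle}. For the second, place $m+1$ points at equal spacing $V>0$ on a segment of $\cX$ that starts at $x_0$. Let $v_0=x_0,v_1,v_2,\dots$ be the simple random walk on these points, reflected at the two ends. Present the blocks $\Gamma(v_{j-1},v_j)$ for $j=1,\dots,J$, with advice that stays at $x_0$. By Lemma \ref{lem:block}(a), $C_\opt\le J(1+\delta)\gamma V^2/(2r)$.

The first half of block $j$ reveals nothing about $v_j$. If $v_{j-1}$ is not an end point, then $v_j$ is equally likely to be either of two points at distance $2V$ from each other. By Lemma \ref{lem:block}(b), the algorithm then pays at least $(1-\delta)\gamma V^2/2$ in expectation. The long-run fraction of time that the walk spends at the end points is $1/m$. Letting $J\to\infty$ gives $a\ge(1-\frac1m)\frac{1-\delta}{1+\delta}\,r$. Finally, let $m\to\infty$ and $\delta\to0$.
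\end{proof}

\subsection{Consistency and Robustness}

Running DA with $\cA_s$ as one of the advisors gives robustness up to an additive constant. The next lemma removes that constant by delaying the start of DA. It holds for both switching costs.

\begin{lemma}\label{lem:delay}
Let $\cB$ be a deterministic online algorithm and let $\eps\in(0,1]$. There is an online algorithm $\cA$ such that, on every input,
\[
C_\cA\le(1+\eps)\,C_\cB\qquad\text{and}\qquad C_\cA\le\min_{1\le i\le K}C_T^i+\frac1\eta\Big(6+\ln\frac{2K}\eps\Big).
\]
\end{lemma}
\begin{proof}
Treat $\cB$ as advisor $0$, and let $\tau$ be the first round with $C_\tau^0\ge1/\eta$. Before round $\tau$, copy $\cB$. From round $\tau$ on, run DA afresh from the starting point $x_{\tau-1}$, with weights $\pi_0=e^{-\eps}$ and $\pi_i=(1-e^{-\eps})/K\ge\eps/(2K)$ for $i\ge1$.

If $T<\tau$, then $C_\cA=C_\cB<1/\eta$ and both claims hold. So let $T\ge\tau$. Lemma \ref{lem:upper} gives $C_\cA\le C_\cB+\eps/\eta\le(1+\eps)C_\cB$.

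Now fix $i\ge1$ and let $u=y_{\tau-1}^i-x_{\tau-1}$. In the restarted game, advisor $i$ pays $C_T^i-C_{\tau-1}^i+\Delta$, where
\[
\Delta=c(y_\tau^i-x_{\tau-1})-c(y_\tau^i-y_{\tau-1}^i)\le D\norm u\le\tfrac\mu4\norm u^2+4/\eta .
\]
If $\tau=1$, then $u=0$. Otherwise, strong convexity and nonnegativity of $f_{\tau-1}$ at the midpoint of $y_{\tau-1}^i$ and $x_{\tau-1}$ give $\frac\mu4\norm u^2\le f_{\tau-1}(y_{\tau-1}^i)+f_{\tau-1}(x_{\tau-1})$. In both cases $\frac\mu4\norm u^2\le C_{\tau-1}^i+1/\eta$, so advisor $i$ pays at most $C_T^i+5/\eta$ in the restarted game. The algorithm pays less than $1/\eta$ before round $\tau$, and Lemma \ref{lem:upper} gives the second claim.
\end{proof}

The logarithm in Lemma \ref{lem:delay} cannot be avoided, even when robustness is measured against $\opt$ instead of a particular algorithm.

\begin{lemma}\label{lem:log}
Let $\eps\in(0,1]$ and $\nu=1-1/r$. For the quadratic switching cost, an algorithm that is $((1+\eps)r,0)$-robust and $(1,B)$-consistent must have
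\[
B\ge\frac{(1-\lambda)\,\nu D^2}{32}\,\log_2\frac\nu{144\,\eps}.
\]
\end{lemma}

The proof is in Appendix \ref{app:log}. A robust algorithm can stake on the advice only what it has already saved. Its savings start at order $\eps$ and can at best roughly double from one block to the next. We now have the full trade-off.

\begin{theorem}\label{thm:tradeoff}
Consider the quadratic switching cost with one untrusted advisor.
\begin{enumerate}
\item[(i)] \emph{Both guarantees strict.} For finite $a$ and $a'$, an $(a,0)$-consistent and $(a',0)$-robust algorithm exists if and only if $a\ge r$ and $a'\ge r$.
\item[(ii)] \emph{Neither guarantee strict.} An algorithm that is $(a,B)$-consistent and $(a',B)$-robust for some finite $B$ exists if and only if $a\ge1$ and $a'\ge r$. One can take $B=\frac{D^2}{4\mu}\ln2$.
\item[(iii)] \emph{Only robustness strict.} Let $B(\eps)$ be the infimum of all $B$ for which some algorithm is $(1,B)$-consistent and $((1+\eps)r,0)$-robust. Then $B(0)=\infty$, and for $\eps\in(0,1]$,
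\[
\frac{(1-\lambda)\,\nu D^2}{32}\log_2\frac\nu{144\,\eps}\ \le\ B(\eps)\ \le\ \frac{D^2}{4\mu}\Big(6+\ln\frac2\eps\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In (i) and (ii), $a'\ge r$ is necessary by Theorem \ref{thm:ratio}.

(i) Since $C_\opt\le C_\adv$, the algorithm $\cA_s$ attains $a=a'=r$. Conversely, fix $v\ne x_0$ in $\cX$ and present $\Gamma(x_0,v)$, with the path of Lemma \ref{lem:block}(a) as advice. The first half of this input is also the first half of $\Gamma(x_0,x_0)$ with the same advice, and on that input $C_\opt=0$. A strictly robust algorithm must therefore stay at $x_0$ during the first half, with probability one. Lemma \ref{lem:block} now gives $a\ge\frac{1-\delta}{1+\delta}\,r$ for every $\delta$.

(ii) Run DA with equal weights on the advisor and $\cA_s$, and apply Lemmas \ref{lem:upper} and \ref{lem:saddle}. The condition $a\ge1$ is necessary because the advice may be optimal and arbitrarily costly.

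(iii) The upper bound is Lemma \ref{lem:delay} with $\cB=\cA_s$, and the lower bound is Lemma \ref{lem:log}. Since $B(0)\ge B(\eps)$ for every $\eps>0$, we get $B(0)=\infty$.
\end{proof}

\noindent\textbf{Discussion.} Parts (i) and (ii) identify the optimal ratios exactly. Part (iii) identifies the dependence on $\eps$, but not the leading constant. For $L=\infty$ we have $\nu=\rho\ge1/(\mu+2)$. In that case the two coefficients of $\log(1/\eps)$ agree up to an absolute factor when $\mu\ge1$, and they differ by a factor of order $1/\mu$ when $\mu$ is small.

\begin{remark}\label{rem:stochastic}
Suppose the sequence of hitting costs may be drawn from any of $K$ known distributions, with arbitrary dependence across rounds. Let advisor $i$ simulate any online policy for the $i$th distribution, for instance an optimal one, and apply Lemma \ref{lem:delay} with $\cB=\cA_s$. The resulting algorithm has strict competitive ratio $(1+\eps)r$ on all inputs. On every sample path, its cost exceeds that of each policy by at most $\frac{D^2}{4\mu}(6+\ln\frac{2K}\eps)$.
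\end{remark}

\section{Linear Switching Cost}

Now let $c(z)=\norm z$, so that $\eta=\mu$. The set $\cX$ may be unbounded.

\subsection{Regret Against the Advisors}

Lemma \ref{lem:upper} already bounds the cost of DA. The matching lower bound is proved in Appendix \ref{app:kraft}.

\begin{lemma}\label{lem:lowerlin}
For the linear switching cost, every achievable regret vector satisfies $\sum_ie^{-\mu B_i}\le1$. This holds even if all hitting costs have the form $\frac\mu2\norm{x-v_t}^2$ with $v_t\in\R^d$, and no advisor moves after the first round.
\end{lemma}

\begin{theorem}\label{thm:linear}
For the linear switching cost, the regret vector $(B_1,\dots,B_K)$ is achievable if and only if $\sum_{i=1}^K\exp(-\mu B_i)\le1$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:upper} with $\pi_i=e^{-\mu B_i}$, and Lemma \ref{lem:lowerlin}.
\end{proof}

\subsection{Consistency and Robustness}

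\begin{corollary}\label{cor:linear}
Suppose some deterministic algorithm has strict competitive ratio $r_0$ for the linear switching cost. Then some algorithm is $(1,\frac{\ln2}\mu)$-consistent and $(r_0,\frac{\ln2}\mu)$-robust. Moreover, for each $\eps\in(0,1]$, some algorithm is $(1,\frac1\mu(6+\ln\frac2\eps))$-consistent and $((1+\eps)r_0,0)$-robust.
\end{corollary}
\begin{proof}
Use the given algorithm as a second advisor in Lemma \ref{lem:upper}, or as $\cB$ in Lemma \ref{lem:delay}.
\end{proof}

For $\cX=\R^d$ one may take $r_0=d+1$ \cite{sellke20}. The diameter of $\cX$ does not appear in these bounds because the subgradients of the linear switching cost lie in the unit ball, however long the move is.

\section{Conclusion}

For strongly convex hitting costs, several advisors can be combined at an additive price that does not depend on the horizon. We determined this price exactly for the quadratic and the linear switching cost. For the quadratic cost we also found the optimal competitive ratio for every smoothness parameter, and the optimal pairs of consistency and robustness ratios with and without additive terms. On a bounded action set, the conflict between the two guarantees amounts to an additive constant. The leading constant in Theorem \ref{thm:tradeoff}(iii) remains open.

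\appendix

\section{Proofs of Lemmas \ref{lem:lowerquad} and \ref{lem:lowerlin}}\label{app:kraft}

Both proofs reduce to estimating the bias of a coin. The estimate below is a discrete form of the relation between mutual information and causal estimation error \cite{duncan70}. Experts with nearly equal predictions are also used in the lower bounds of \cite{haussler98}.

Suppose $\cA$ achieves $(B_1,\dots,B_K)$. Let $Z=\sum_ie^{-\eta B_i}$ and $\pi_i=e^{-\eta B_i}/Z$. The entropy of $\pi$, in nats, is $H=\eta\sum_i\pi_iB_i+\ln Z$. To prove $Z\le1$, it therefore suffices to show
\begin{equation}\label{eq:goal}
\sum_i\pi_iB_i\ge H/\eta .
\end{equation}
Fix $\delta\in(0,1)$ and let $b_i=i\delta/K$. Draw an index $I$ from $\pi$. Given $I$, draw independent signs $\sigma_1,\sigma_2,\ldots\in\{-1,1\}$ with mean $b_I$. In both constructions the input up to round $t$ is a function of $\sigma_1,\dots,\sigma_t$. Since \eqref{eq:regret} holds on every input,
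\begin{equation}\label{eq:avg}
\E[C_T-C_T^I]\le\sum_i\pi_iB_i .
\end{equation}
Write $\phi(b,\sigma)=\frac12b^2-\sigma b$.

\begin{lemma}\label{lem:coin}
There is a horizon $T$ with the following property. If each $\hat b_t$ is a square-integrable function of $\sigma_1,\dots,\sigma_t$ and of an independent random seed, then
\[
\E\sum_{t=1}^{T-1}\big(\phi(\hat b_t,\sigma_{t+1})-\phi(b_I,\sigma_{t+1})\big)\ge(1-\delta^2)H-\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $m_t=\E[b_I\mid\sigma_1,\dots,\sigma_t]\in[0,\delta]$. Given $I$, the seed and the first $t$ signs, $\sigma_{t+1}$ has mean $b_I$. So the $t$th term has expectation
$\frac12\E(\hat b_t-b_I)^2\ge\frac12\E(m_t-b_I)^2$.

Let $\mathrm{kl}(b,m)$ be the relative entropy of a sign with mean $b$ with respect to a sign with mean $m$. As a function of $b$, it vanishes at $b=m$ together with its first derivative, and its second derivative is $1/(1-b^2)$. Hence $(1-\delta^2)\,\mathrm{kl}(b,m)\le\frac12(b-m)^2$ for $b,m\in[0,\delta]$.

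Let $M_T$ be the mutual information between $I$ and $(\sigma_1,\dots,\sigma_T)$. By the chain rule, $M_T=\sum_{t=0}^{T-1}\E\,\mathrm{kl}(b_I,m_t)$. Bounding the term $t=0$ separately,
\[
(1-\delta^2)M_T\le\frac{\delta^2}2+\frac12\sum_{t=1}^{T-1}\E(m_t-b_I)^2 .
\]
The $b_i$ are distinct, so the law of large numbers and Fano's inequality give $M_T\to H$. Choose $T$ with $M_T\ge H-\delta^2/2$.
\end{proof}

We use this $T$ below. The constants in $O(\delta)$ depend only on $\mu$ and $D$, and in particular not on $T$.

\begin{proof}[Proof of Lemma \ref{lem:lowerquad}]
Let $R=D/2$. Translate $\cX$ so that $\pm R\,\mathbf e\in\cX$ for a unit vector $\mathbf e$. Since $\cX$ has diameter $2R$, every $x\in\cX$ satisfies $|\ip x{\mathbf e}|\le R$. Put $\bar R=R/(1+\delta/\mu)$ and $s_0=x_0$. For $t\ge1$ define
\[
s_t=\bar R\sigma_t\mathbf e,\qquad
y_t^i=s_t+\frac{\bar Rb_i}\mu\,\mathbf e,\qquad
f_t(x)=\frac\mu2\Big\lVert x-s_t-\frac{2s_t-s_{t-1}}\mu\Big\rVert^2 .
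\]
The suggestions lie on the segment between $\pm R\,\mathbf e$, and hence in $\cX$.

Take any path $(z_t)$ with $z_0=x_0$, and write $u_t=z_t-s_t$, so that $u_0=0$. Up to a term that does not depend on the path, its cost in round $t$ is
\begin{align*}
&\tfrac\mu2\norm{u_t}^2-\ip{2s_t-s_{t-1}}{u_t}+\ip{s_t-s_{t-1}}{u_t-u_{t-1}}+\tfrac12\norm{u_t-u_{t-1}}^2\\
&\qquad=\tfrac\mu2\norm{u_t}^2-\ip{s_t}{u_{t-1}}-\ip{s_t}{u_t}+\ip{s_{t-1}}{u_{t-1}}+\tfrac12\norm{u_t-u_{t-1}}^2 .
\end{align*}
Summing over $t$, its total cost is a path-independent term plus
\[
\sum_{t=1}^{T-1}\Big(\tfrac\mu2\norm{u_t}^2-\ip{s_{t+1}}{u_t}\Big)
+\Big[\tfrac\mu2\norm{u_T}^2-\ip{s_T}{u_T}+\tfrac12\sum_{t=1}^T\norm{u_t-u_{t-1}}^2\Big].
\]

For advisor $i$, we have $u_t=\bar Rb_i\mathbf e/\mu$ for all $t\ge1$. The $t$th term of the first sum equals $\frac{\bar R^2}\mu\phi(b_i,\sigma_{t+1})$, and the bracket is $O(\delta)$.

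For the algorithm, let $\hat b_t=\mu\ip{u_t}{\mathbf e}/\bar R$. The $t$th term of the first sum is at least $\frac{\bar R^2}\mu\phi(\hat b_t,\sigma_{t+1})$. The bracket is at least
\[
-\ip{s_T}{u_T}=\bar R^2-\ip{s_T}{x_T}\ge-\bar R(R-\bar R)=-O(\delta).
\]
Lemma \ref{lem:coin} now gives
\[
\E[C_T-C_T^I]\ge\frac{\bar R^2}\mu\big((1-\delta^2)H-\delta^2\big)-O(\delta).
\]
Combine this with \eqref{eq:avg} and let $\delta\to0$. Since $R^2/\mu=1/\eta$, we obtain \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lowerlin}]
Translate $\cX$ so that $x_0=0$. Choose a unit vector $\mathbf e$ such that $\delta\mathbf e/\mu\in\cX$ for all small $\delta$. For $t\ge1$ let
\[
y_t^i=\frac{b_i}\mu\,\mathbf e,\qquad
f_t(x)=\frac\mu2\Big\lVert x-\frac{\sigma_t}\mu\,\mathbf e\Big\rVert^2=\frac\mu2\norm x^2-\sigma_t\ip x{\mathbf e}+\frac1{2\mu}.
\]
Put $\hat b_t=\mu\ip{x_t}{\mathbf e}$. This is square-integrable because the algorithm has finite expected cost. Using $\norm{x_t-x_{t-1}}\ge\sigma_t\ip{x_t-x_{t-1}}{\mathbf e}$, we get
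\[
C_T\ge\frac T{2\mu}+\sum_{t=1}^T\Big(\frac\mu2\norm{x_t}^2-\sigma_t\ip{x_{t-1}}{\mathbf e}\Big)
\ge\frac T{2\mu}+\frac1\mu\sum_{t=1}^{T-1}\phi(\hat b_t,\sigma_{t+1}).
\]
Advisor $i$ moves only once, so
\[
C_T^i=\frac T{2\mu}+\frac1\mu\sum_{t=1}^{T}\phi(b_i,\sigma_t)+\frac{b_i}\mu
=\frac T{2\mu}+\frac1\mu\sum_{t=1}^{T-1}\phi(b_i,\sigma_{t+1})+O(\delta).
\]
By Lemma \ref{lem:coin}, $\E[C_T-C_T^I]\ge\frac1\mu((1-\delta^2)H-\delta^2)-O(\delta)$. Combining this with \eqref{eq:avg} and letting $\delta\to0$ gives \eqref{eq:goal} with $\eta=\mu$.
\end{proof}

\section{Proof of Lemma \ref{lem:block}}\label{app:block}

As $L\to\infty$, both $\gamma$ and $r$ converge to their values at $L=\infty$. The case $L=\infty$ therefore follows from the case of a large finite $L$, applied with $\delta/2$. So let $L<\infty$ and $M=L$.

(a) Identify the segment from $v$ to $v'$ with $[0,1]$, and measure costs in units of $\frac12\norm{v-v'}^2$. Let $n\ge2$ and $w=\frac{1-\lambda}{1-\rho\lambda}\in(0,1)$. Consider the path
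\[
z_t=w\rho^{\,n+1-t}\quad(1\le t\le n+1),\qquad
z_t=1-(1-w)\lambda^{\,t-n-1}\quad(n+1\le t<2n),\qquad z_{2n}=1 .
\]
Its first and last moves together cost at most $\rho^{2n}+\lambda^{2n-4}$. The hitting costs of rounds $1,\dots,n$ and the moves of rounds $2,\dots,n+1$ sum to at most
\[
w^2\,\frac{\mu\rho^2+(1-\rho)^2}{1-\rho^2}=w^2(1-\rho).
\]
The remaining terms sum to at most
\[
(1-w)^2\,\frac{L+(1-\lambda)^2}{1-\lambda^2}=(1-w)^2\,\frac{1-\lambda}\lambda .
\]
For our choice of $w$, these two bounds add up to $\frac{(1-\lambda)(1-\rho)}{1-\rho\lambda}=\gamma/r$. So (a) holds for all large $n$.

(b) Ignore the constraint $x\in\cX$, which can only lower the cost. By induction on $k$, the least cost of $k$ rounds with hitting cost $\frac L2\norm{x-v'}^2$, starting from $z$, is $\frac{\gamma_k}2\norm{z-v'}^2$, where
\[
\gamma_0=0,\qquad\gamma_{k+1}=\frac{L+\gamma_k}{1+L+\gamma_k}.
\]
This sequence is increasing and bounded by $1$. Its limit is the positive solution of $x^2=L(1-x)$, which is $1-\lambda=\gamma$. So (b) holds for all large $n$.\qed

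\section{Proof of Lemma \ref{lem:log}}\label{app:log}

Fix $\delta\le\eps/3$, and let $V=D/4$. Let $v_0$ be the midpoint of a diameter of $\cX$, and let $\mathbf e$ be a unit vector along that diameter. Put $v_j=v_0+V\mathbf e$ for odd $j$ and $v_j=v_0$ for even $j$. For $j\ge1$, the reflected point $v_j'=2v_{j-1}-v_j$ is $v_0-V\mathbf e$ or $v_0+2V\mathbf e$, so it lies in $\cX$.

Let input $j$ consist of the blocks
\[
\Gamma(x_0,v_0),\ \Gamma(v_0,v_1),\ \dots,\ \Gamma(v_{j-1},v_j),
\]
with the paths of Lemma \ref{lem:block}(a) as advice. Let input $j'$ have the same advice and the same blocks, except that the last block is $\Gamma(v_{j-1},v_j')$.

Measure costs in units of $U=\gamma V^2/2=(1-\lambda)D^2/32$, and let $\omega=\norm{x_0-v_0}^2/V^2\le16$. Let $A_j$ and $A_j'$ be the expected costs of the algorithm on inputs $j$ and $j'$. We use three facts.

First, as in the proof of Theorem \ref{thm:tradeoff}(i), the algorithm stays at $x_0$ during the first half of the first block. Hence $A_0\ge(1-\delta)\omega$.

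Second, by Lemma \ref{lem:block}(a), $\opt$ pays at most $(1+\delta)(\omega+j)/r$ on input $j'$. Robustness gives
\[
A_j'\le(1+\eps)(1+\delta)(\omega+j).
\]

Third, inputs $j$ and $j'$ both extend input $j-1$, and they agree until the middle of the last block. Every point $z$ satisfies $\norm{z-v_j}^2+\norm{z-v_j'}^2\ge2V^2$. By Lemma \ref{lem:block}(b),
\[
A_j+A_j'\ge2A_{j-1}+2(1-\delta).
\]

Define the savings $S_j=(1-\delta)(\omega+j)-A_j$. The first fact says that $S_0\le0$. The other two give
\[
S_j\le2S_{j-1}+A_j'-(1-\delta)(\omega+j)\le2S_{j-1}+2\eps(16+j),
\]
where we used $(1+\eps)(1+\delta)-(1-\delta)\le\eps+3\delta\le2\eps$. Unrolling this recursion,
\[
S_J\le2\eps\,2^J\sum_{j\ge1}(16+j)2^{-j}=36\,\eps\,2^J .
\]

On input $J$ the advice costs at most $(1+\delta)(\omega+J)/r$. Consistency therefore requires
\[
B/U\ge\Big(1-\delta-\frac{1+\delta}r\Big)(\omega+J)-36\,\eps\,2^J .
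\]
Letting $\delta\to0$ gives $B/U\ge\nu J-36\,\eps\,2^J$ for every integer $J\ge0$.

If $\nu\le144\eps$, the lemma only asserts a nonpositive lower bound, and $B\ge0$ because the advice may be optimal. Otherwise take $J=\lfloor\log_2(\nu/(36\eps))\rfloor$. Then
\[
B/U\ge\nu(J-1)\ge\nu\log_2\frac\nu{144\,\eps},
\]
as claimed.\qed

\end{document}
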